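# Controller Design for a Composite Performance Measure: A Proof without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salapaka, Voulgaris, and Dahleh proved that a positive combination of the $l_1$-norm, the squared $\mathscr H_2$-norm, and the peaks of the step and pulse responses has a unique minimizer among achievable closed-loop maps, and that this minimizer is a finite impulse response whose length is bounded a priori. The setting is discrete-time, SISO, and linear time-invariant, with real, simple interpolation points and none on the unit circle. We derive their theorem, with the same bound, from one inequality: deleting the tail of a response saves more than it costs to restore the interpolation conditions with the leading coefficients. Neither duality nor weak-star compactness is used. Under the same assumptions, the minimizer is shown to be locally Lipschitz in the weights.

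**Key Words.** $l_1$-optimization, multiobjective control, finite impulse response, exchange argument.

## 1. Introduction

Let a linear plant be stabilized by feedback, and let $\phi$ denote the pulse response from the exogenous input to the regulated output. Different classes of inputs lead to different measures of $\phi$. The $l_1$-norm governs bounded disturbances, the $\mathscr H_2$-norm governs white noise, and peak values govern fixed test signals. Minimizing a combination of these measures is an infinite-dimensional convex problem, and one would like to know when finitely many variables suffice to solve it exactly.

For the one-block $l_1$-problem, such a reduction is obtained in Ref. 1; see also Ref. 2 and, for a treatment through Toeplitz operators, Ref. 3. In Refs. 4 and 5, one of the $l_1$ and $\mathscr H_2$-norms is minimized under a bound on the other. In Ref. 6, the cost is a positive combination of the $l_1$-norm and the squared $\mathscr H_2$-norm. In Ref. 7, Salapaka, Voulgaris, and Dahleh include the peaks of the step and pulse responses as well. Their main result, Theorem 3.4 there, states that the optimal closed loop is unique and vanishes from an index that can be computed from the data.

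The proof in Ref. 7, which is the only one known to us for this cost, has five stages. The Banach–Alaoglu theorem yields a minimizer. A Lagrange duality theorem yields a multiplier. The minimizer of the Lagrangian is shown to vanish once the dual sequence is small. A perturbation argument bounds the dual sequence. Finally, a Vandermonde estimate converts that bound into a rate of decay.

In this paper, these stages are replaced by a comparison of two feasible points. Delete the part $t$ of a response from time $N$ onward. This lowers the cost by at least $c_1\|t\|_1$, where $c_1$ is the weight of the $l_1$-norm. It disturbs the interpolation conditions by at most $\rho^N\|t\|_1$, where $\rho<1$, so for large $N$ the repair costs less than was saved. Both the existence of a minimizer and the bound on its length follow at once. The only compactness needed is that of closed bounded sets in finite dimensions.

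The ingredients have precedents. Our constants are those of Ref. 7, which takes its Vandermonde estimate from Ref. 2 and also observes that truncation cannot raise the two peak values. Lowering an $l_1$-norm by rewriting some columns of a matrix in terms of others is the argument behind Tropp's exact recovery condition for basis pursuit (Ref. 8). Pricing a return to feasibility by a Lipschitz constant is the principle of exact penalization (Ref. 9). For a different problem, with a pure $l_1$-cost, Lemma 3 of Ref. 10 replaces a feasible input by a finitely supported one of no greater cost; the a priori horizon there comes from a separate costate estimate. What is added here is that a single exchange proves the whole theorem of Ref. 7, with no loss in the bound.

Section 2 formulates the problem, and Section 3 contains the entire proof of the main theorem. Section 4 illustrates the exchange on an example. Section 5 treats the dependence on the weights, and Section 6 concludes.

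**1.1. Notation.** Sequences are real and indexed by $k=0,1,\ldots$. We write:

- $\|x\|_p$ for the $l_p$-norm of a sequence, and $|r|_p$ for the $p$-norm of a finite vector;
- $\hat x(\lambda)=\sum_{k\ge0}x(k)\lambda^k$ for the $\lambda$-transform, whose $\mathscr H_2$-norm is $\|x\|_2$;
- $x*y$ for convolution;
- $w_1=(1,1,\ldots)$ for the unit step, so that $x*w_1$ is the sequence of partial sums of $x$;
- $F_m$ for the sequences that vanish at all $k\ge m$, a space that we identify with $R^m$;
- $\|B\|_{\infty,1}=\max\{|Br|_1:|r|_\infty\le1\}$ for a matrix $B$.

## 2. Problem Formulation

By the Youla parametrization (Ref. 2), the closed-loop maps achievable by stabilizing controllers form the set

$$\Phi:=\{h-u*q:\ q\in l_1\},$$

where $h,u\in l_1$ are determined by the plant. In particular, $h\in\Phi$. We keep the hypothesis of Ref. 7.

**Assumption A1.** The zeros $z_1,\ldots,z_n$ of $\hat u$ in the closed unit disc are simple and lie in the real interval $(-1,1)$.

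Define $A:l_1\to R^n$ and $b\in R^n$ by

$$A\phi:=(\hat\phi(z_1),\ldots,\hat\phi(z_n))^T,\qquad b:=Ah.$$

Thus, $A$ is the matrix with entries $z_i^k$. The following description of $\Phi$ is classical and is also the starting point of Ref. 7. We recall its proof for completeness.

**Theorem 2.1.** See Ref. 2. Under Assumption A1, $\Phi=\{\phi\in l_1:A\phi=b\}$.

**Proof.** If $\phi=h-u*q$, evaluation at the $z_i$ gives $A\phi=b$. For the converse, note that, if $x\in l_1$ and $\hat x(z)=0$ with $|z|<1$, then

$$\hat x(\lambda)/(\lambda-z)=\sum_{k\ge1}x(k)(\lambda^{k-1}+z\lambda^{k-2}+\cdots+z^{k-1})$$

has absolutely summable coefficients. So, if $A\phi=b$, division of $\hat h-\hat\phi$ and $\hat u$ by $\prod_i(\lambda-z_i)$ gives $\hat g$ and $\hat v$ with $g,v\in l_1$. Wiener's theorem states that $v\in l_1$ has a convolution inverse in $l_1$ whenever $\hat v$ has no zero in the closed unit disc, as is the case here. Hence, $\phi=h-u*(v^{-1}*g)$. □

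Given weights $c_1,c_2>0$ and $c_3,c_4\ge0$, put

$$f(\phi):=c_1\|\phi\|_1+c_2\|\phi\|_2^2+c_3\|\phi*w_1\|_\infty+c_4\|\phi\|_\infty .$$

The problem is to

$$\text{minimize } f(\phi)\quad\text{subject to } \phi\in l_1,\ A\phi=b. \tag{1}$$

If $n=0$, the solution is $\phi=0$, so we suppose that $n\ge1$.

**2.1. Relation to Pareto Optimality.** When all four weights are positive, a solution of (1) is Pareto optimal for the four measures. Indeed, an achievable map that was better in one measure and no worse in the others would have a smaller value of $f$.

## 3. Existence, Uniqueness, and Length of the Optimal Solution

We first specify the bound, then prove the exchange inequality, and then deduce the theorem.

**3.1. A Priori Bound.** Fix any $L\ge n-1$, and let $A_L$ consist of the first $L+1$ columns of $A$. The first $n$ columns form an invertible Vandermonde matrix, so $A_L$ has a right inverse. Let $B:R^n\to F_{L+1}$ be any right inverse, so that $ABr=r$ for all $r\in R^n$. Set

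$$\rho:=\max_i|z_i|<1,\qquad \alpha:=c_1+c_3+c_4+2(c_2/c_1)f(h),$$

and let $N$ be any positive integer such that

$$\alpha\theta<c_1,\qquad\text{where } \theta:=\rho^N\|B\|_{\infty,1}. \tag{2}$$

Since $\alpha\ge c_1$, we have $\theta<1$.

Condition (2) is exactly condition (19) of Ref. 7, where $N$ is called $L^*$. That condition is written with a left inverse of $A_L^T$, that is, with $B^T$ in place of $B$. The two matrices have the same norm, namely the maximum of $s^TBr$ over $|r|_\infty\le1$ and $|s|_\infty\le1$.

**3.2. Exchange of the Tail.** Each $\phi\in l_1$ splits as $\phi=p+t$, where $p\in F_N$ and $t(k)=0$ for $k<N$. We call $t$ the tail of $\phi$.

**Lemma 3.1.** Let $\phi=p+t\in\Phi$ satisfy $f(\phi)\le f(h)$, and let $d:=BAt$. Then, $p+d\in\Phi$ and

$$f(p+d)\le f(\phi)-(c_1-\alpha\theta)\|t\|_1 .$$

**Proof.** Since $Ad=At$, we have $A(p+d)=A\phi=b$. Also, $|\hat t(z_i)|\le\rho^N\|t\|_1$ for each $i$, so

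$$\|d\|_1\le\theta\|t\|_1\le\|t\|_1. \tag{3}$$

Deleting $t$ from $\phi$ lowers the $l_1$-norm by $\|t\|_1$ and does not raise the $l_2$ or $l_\infty$-norm. Nor does it raise the peak of the step response, because every partial sum of $p$ is a partial sum of $\phi$. Thus,

$$f(p)\le f(\phi)-c_1\|t\|_1. \tag{4}$$

Adding $d$ to $p$ raises each of $\|p\|_1$, $\|p*w_1\|_\infty$, and $\|p\|_\infty$ by at most $\|d\|_1$. By (3), it raises $\|p\|_2^2$ by

$$\sum_k(2p(k)+d(k))\,d(k)\le(2\|p\|_1+\|d\|_1)\|d\|_1\le2\|\phi\|_1\|d\|_1 .$$

As $c_1\|\phi\|_1\le f(\phi)\le f(h)$, these four estimates give

$$f(p+d)\le f(p)+\alpha\|d\|_1. \tag{5}$$

The lemma follows from (3)–(5). □

**3.3. Main Result.**

**Theorem 3.1.** Let Assumption A1 hold, let $c_1,c_2>0$ and $c_3,c_4\ge0$, and let $N$ satisfy (2). Then, Problem (1) has a unique solution $\phi_0$, and $\phi_0(k)=0$ for all $k\ge N$.

**Proof.** Let $M:=\max\{N,L+1\}$. The set $\Phi\cap F_M$ contains $Bb$ and is a finite-dimensional affine space. On it, $f$ is continuous and $f(\phi)\ge c_1\|\phi\|_1$, so $f$ attains its minimum over $\Phi\cap F_M$ at some $\phi_0$. The sequence $p+d$ of Lemma 3.1 lies in $\Phi\cap F_M$. Therefore,

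$$f(\phi_0)\le f(\phi)-(c_1-\alpha\theta)\|t\|_1 \tag{6}$$

for every $\phi\in\Phi$ with $f(\phi)\le f(h)$, where $t$ is the tail of $\phi$.

Taking $\phi=h$ gives $f(\phi_0)\le f(h)$. Hence, $\phi_0$ solves (1): competitors with $f(\phi)\le f(h)$ are covered by (6), and all others cost more than $h$. Taking $\phi=\phi_0$ in (6) shows that the tail of $\phi_0$ is zero, since $c_1>\alpha\theta$. Finally, $\Phi$ is convex and $c_2>0$ makes $f$ strictly convex, so the solution is unique. □

Thus, (1) is a convex program in the $N$ variables $\phi(0),\ldots,\phi(N-1)$. The following two remarks are not needed for Theorem 3.1.

**Remark 3.1.** The condition $c_2>0$ was used only for uniqueness. If $c_2=0$, a solution still exists, and (6) shows that every solution lies in $F_N$. This includes the pure $l_1$-problem.

**Remark 3.2.** The same proof handles complex and repeated zeros, provided that $\hat u$ has no zero on the unit circle. Let $\pi$ be the real monic polynomial, of degree $n\ge1$, whose zeros are those of $\hat u$ in the disc, counted with multiplicity. Let $a_k\in R^n$ be the coefficient vector of the remainder of $\lambda^k$ modulo $\pi$. Then, $a_k=C^ka_0$, where $C$ is the companion matrix of $\pi$, so $a_k\to0$.

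Redefine $A\phi:=\sum_k\phi(k)a_k$ and $b:=Ah$. The vector $A\phi$ lists the coefficients of the Hermite interpolant of $\hat\phi$ at the zeros of $\pi$, so the proof of Theorem 2.1 applies with multiplicities counted. The first $n$ columns of $A$ now form the identity. Take $L=n-1$, $B=I$, and $\theta:=\sup_{k\ge N}|a_k|_1$. For all large $N$, we have $\alpha\theta<c_1$. For any such $N$, inequality (3) holds, and the rest of the proof is unchanged.

## 4. Example

Take the sensitivity problem used in Ref. 7, in which

$$\hat h=1,\qquad \hat u(\lambda)=\lambda-1/2,\qquad c_1=c_2=c_3=c_4=1 .$$

The only constraint is $\hat\phi(1/2)=1$. We have $f(h)=4$ and $\alpha=11$. With $L=0$ and $B=1$, condition (2) reads $11\cdot2^{-N}<1$, which holds for $N=4$.

Here, the exchange deletes the coefficients $\phi(k)$ with $k\ge4$ and adds $\sum_{k\ge4}2^{-k}\phi(k)$ to $\phi(0)$. For a feasible $\phi$ with $f(\phi)\le4$, the deletion saves at least $\|t\|_1$, while the addition costs at most $(11/16)\|t\|_1$. The optimal map is therefore a polynomial of degree at most three. This is the four-variable problem of Ref. 7, where the solution $0.9+0.2\lambda$ is computed numerically.

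## 5. Continuity of the Optimal Solution

Theorem 5.1 of Ref. 7 states that the solution depends continuously on positive weights. The standard perturbation argument for strongly convex functions gives a quantitative form of this. Call $c=(c_1,c_2,c_3,c_4)$ admissible if $c_1,c_2>0$ and $c_3,c_4\ge0$. Write $f_c$ for the corresponding cost and $\phi_c$ for the solution of (1).

**Theorem 5.1.** Let Assumption A1 hold, let $c$ and $c'$ be admissible, and let $N$ satisfy (2) for both. Put

$$\gamma:=\max\{f_c(h)/c_1,\ f_{c'}(h)/c_1'\},$$

$$\Delta:=|c_1-c_1'|+2\gamma|c_2-c_2'|+|c_3-c_3'|+|c_4-c_4'| .$$

Then,

$$\|\phi_c-\phi_{c'}\|_1\le 2N\Delta/(c_2+c_2'). \tag{7}$$

In particular, $c\mapsto\phi_c$ is locally Lipschitz from the admissible weights into $l_1$.

**Proof.** For $\phi\in\Phi$, the optimality of $\phi_c$, convexity, and the parallelogram law give

$$f_c(\phi_c)\le f_c\big((\phi+\phi_c)/2\big)\le\big(f_c(\phi)+f_c(\phi_c)\big)/2-(c_2/4)\|\phi-\phi_c\|_2^2 .$$

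Hence,

$$(c_2/2)\|\phi-\phi_c\|_2^2\le f_c(\phi)-f_c(\phi_c).$$

Take $\phi=\phi_{c'}$, and add the same inequality with $c$ and $c'$ interchanged. With $e:=\phi_{c'}-\phi_c$, we get

$$\tfrac12(c_2+c_2')\|e\|_2^2\le(f_c-f_{c'})(\phi_{c'})-(f_c-f_{c'})(\phi_c)\le\Delta\|e\|_1 .$$

For the last step, note that both solutions have $l_1$-norm at most $\gamma$. So, their squared $l_2$-norms differ by at most $2\gamma\|e\|_1$, while each of the other three measures differs by at most $\|e\|_1$.

By Theorem 3.1, $e\in F_N$. Thus, $\|e\|_1^2\le N\|e\|_2^2$, and (7) follows. Finally, (2) is a strict inequality between continuous functions of the weights. Therefore, near any admissible $c$, a single $N$ suffices, $\gamma$ is bounded, and $c_2+c_2'$ is bounded away from zero. □

## 6. Conclusions

Under Assumption A1, the composite problem of Ref. 7 is finite dimensional because the tail of any response that performs at least as well as $h$ can be traded for a cheaper change in the leading coefficients. This comparison gives existence and the original a priori bound together. Strict convexity then gives uniqueness, and its quantitative form gives locally Lipschitz dependence on the weights. The argument relies on a positive $l_1$-weight and on finitely many interpolation conditions inside the open disc. Problems with infinitely many constraints, such as multiblock problems, are not treated here.
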